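# A SHORT PROOF OF THE CONVERGENCE RATE OF LEAST SQUARES ESTIMATORS OF A REGRESSION MODE

Claude

*Autonomous unpublished manuscript*

> Shoung and Zhang (2001) obtained an almost sure convergence rate for the least squares estimator of the mode of a unimodal regression function. They assumed power-law behavior of the function at its mode, an iid design with positive density there, and independent centered errors with exponential-type tails. We give a short proof of their theorem, with the same conditions and the same rate. It compares the least squares fit with a single competitor, and it uses from probability only the Bernstein inequality and the Borel–Cantelli lemma.

*AMS 2000 subject classifications.* Primary 62G08; secondary 62G05.
*Key words and phrases.* Unimodal regression, mode, least squares, almost sure convergence, local perturbation.

## 1. Introduction

Suppose that we observe

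$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

and wish to locate the mode $m_0$ of the unimodal function $f_0$. Write $\mathscr F(m)$ for the class of unimodal functions with mode $m$, defined precisely in Section 2. The nonparametric least squares estimator (NPLSE) of $m_0$ is any design point

$$\widehat m_n\in\operatorname*{arg\,min}_{m\in\{X_1,\dots,X_n\}}\ \min_{f\in\mathscr F(m)}\sum_{i=1}^n\{Y_i-f(X_i)\}^2 .\tag{1.2}$$

Throughout, the $X_i$ are iid and independent of the errors. Their distribution is continuous, and it has near $m_0$ a density which is continuous at $m_0$ with value $g>0$ there. The shape of the peak is described by

$$|f_0(x)-f_0(m_0)|=(B+o(1))|x-m_0|^s,\qquad x\to m_0,\tag{1.3}$$

for some $B>0$ and $s>0$. Our purpose is to give an elementary proof of the following result.

**THEOREM 1.1** [Shoung and Zhang (2001)]. *Let the design be as above and let $f_0\in\mathscr F(m_0)$ satisfy* (1.3). *Let the $\varepsilon_i$ be independent and centered, with $\sup_iP\{|\varepsilon_i|>t\}\le\mathscr M\exp(-ct^\alpha)$ for all $t>0$ and some positive constants $\mathscr M,c,\alpha$. Put $\gamma=\max\{1,1/2+1/\alpha\}$. Then*

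$$\limsup_{n\to\infty}\big\{n/(\log n)^{2\gamma}\big\}^{1/(2s+1)}|\widehat m_n-m_0|<\infty\qquad a.s.\tag{1.4}$$

The original proof, the only earlier one we know, takes about a dozen pages. It uses the minimax formula for isotonic regression, a continuity lemma for the isotonic operator, a rescaling argument over dyadic neighborhoods of $m_0$, symmetrization, and Talagrand's deviation inequality for convex Lipschitz functions. None of these is needed here, nor is a preliminary proof of consistency. The main step is a deterministic bound, Lemma 3.1, for the squared error of the fit between the true and the estimated modes.

Three lines of earlier work are related to our argument: risk bounds for unimodal regression, estimation of a change of shape, and local perturbation of least squares estimators.

Risk bounds for the whole unimodal fit were obtained by Bellec (2018), Chatterjee and Lafferty (2019) and Flammarion, Mao and Rigollet (2019). For a general bounded $f_0$ they bound the total squared error by a multiple of $n^{1/3}$, whereas (1.4) calls for a power of $\log n$. Their analysis, like ours, involves inner products of the noise with monotone or unimodal vectors. We control these through sums of the errors over intervals, the quantities on which Yang and Barber (2019) based their treatment of isotonic regression. The passage from partial sums to monotone weights by summation by parts is classical [cf. Barlow et al. (1972)].

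A misplaced mode forces the fit to increase where $f_0$ decreases, or the reverse. The cost of this mismatch already drives the proof of Shoung and Zhang (2001). Feng et al. (2022) used the analogous mismatch to obtain a rate in probability for the inflection point of an S-shaped least squares fit under sub-Gaussian errors.

Local perturbations were used in convex and concave regression by Groeneboom, Jongbloed and Wellner (2001) and Dümbgen, Freitag and Jongbloed (2004). In Lipschitz regression, Schmidt-Hieber and Zamolodtchikov (2024) compared the fit with a function lying between the fit and the truth, and Peng (2026) developed this into a general method. Chatterjee and Lafferty (2019) also truncate unimodal vectors toward the truth. Our competitor is of this kind. What we add is the particular construction (3.2), which moves the mode back to $m_0$ while changing the fit by only three monotone pieces.

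Section 2 puts the problem in vector form and describes the plan of the proof, which is carried out in Section 3.

## 2. Vector form of the NPLSE and plan of proof

We keep the definition of Shoung and Zhang (2001). A function $f$ on an interval $(a,b)$, possibly unbounded, belongs to $\mathscr F(m)$ if it is nondecreasing on $(a,m)$, nonincreasing on $(m,b)$, and $f(m)\ge\min\{f(m-),f(m+)\}$. The last condition says that at least one of the two monotone branches extends to include $m$.

Let $x_1<\dots<x_n$ be the ordered design points, and let $y$ and $e$ be the vectors of responses and errors in the same order. Thus $y=\theta+e$ with $\theta_i=f_0(x_i)$. For $0\le k\le n$ set

$$U_k=\{u\in\mathbb R^n:\ u_1\le\dots\le u_k,\ \ u_{k+1}\ge\dots\ge u_n\}.$$

No order is imposed between $u_k$ and $u_{k+1}$. If $f\in\mathscr F(m)$, then

$$(f(x_1),\dots,f(x_n))\in U_k\quad\text{for } k=\#\{i:x_i<m\}\ \text{ or for } k=\#\{i:x_i\le m\}.\tag{2.1}$$

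Conversely, every vector in $U_{j-1}$ (in $U_j$) consists of the values of a right-continuous (left-continuous) step function in $\mathscr F(x_j)$. Since the $U_k$ are closed, the inner minimum in (1.2) is attained. Let $\widehat f\in\mathscr F(\widehat m_n)$ attain it at $m=\widehat m_n$, and put $\widehat\theta_i=\widehat f(x_i)$. In the Euclidean norm,

$$\|y-\widehat\theta\|\le\|y-u\|\qquad\text{for all }u\in U_0\cup\dots\cup U_n.\tag{2.2}$$

This is the only optimality property of the NPLSE that we use.

The errors enter through one quantity. Call a set of consecutive indices a *block*. Let $W_n$ be the smallest number such that

$$\Big|\sum_{i\in J}e_iv_i\Big|\le W_n\Big(\sum_{i\in J}v_i^2\Big)^{1/2}\tag{2.3}$$

for every block $J\subseteq\{1,\dots,n\}$ and every $v$ which is monotone on $J$ and either nonnegative or nonpositive there.

We first show that the squared error of $\widehat f$, summed over the design points between $m_0$ and $\widehat m_n$, is at most $12W_n^2$. Next we show that $W_n=O((\log n)^\gamma)$ almost surely. Finally, $\widehat f$ and $f_0$ are monotone in opposite directions between the two modes, so the same sum is at least of order $n\delta^{2s+1}$ if the modes are $3\delta$ or more apart. Comparing the bounds gives (1.4).

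We use the Bernstein inequality in the following form [Boucheron, Lugosi and Massart (2013), Section 2.8]. If $Z_1,\dots,Z_k$ are independent and centered, with $|Z_i|\le K$ and $\sum_iEZ_i^2\le V$, then

$$P\Big\{\Big|\sum_{i=1}^kZ_i\Big|>\sqrt{2Vt}+Kt\Big\}\le2e^{-t},\qquad t>0.\tag{2.4}$$

## 3. Proof of Theorem 1.1

The first two subsections contain one lemma each, and the third combines them.

### 3.1. The error of the fit between the two modes

**LEMMA 3.1.** *Let $f_0\in\mathscr F(m_0)$ and let $I$ be the open interval with endpoints $m_0$ and $\widehat m_n$. Then, for any values of the errors,*

$$\sum_{x_i\in I}\{\widehat f(x_i)-f_0(x_i)\}^2\le12W_n^2.\tag{3.1}$$

PROOF. By reflection we may suppose that $m_0<\widehat m_n$, and we may suppose that $I$ contains a design point. By (2.1), there are $p<q$ such that $\theta\in U_p$, $\widehat\theta\in U_q$, and $p<i\le q$ whenever $x_i\in I$. Define

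$$u_i=\begin{cases}\widehat\theta_i,& i\le p,\\ \theta_i,& p<i\le q,\\ \min(\widehat\theta_i,\theta_q),& i>q.\end{cases}\tag{3.2}$$

This vector is nondecreasing for $i\le p$ and nonincreasing for $i>p$, so $u\in U_p$.

Let $v=\widehat\theta-u$. Then $v_i(u_i-\theta_i)\ge0$ for all $i$. Indeed, one of the two factors vanishes for $i\le q$. For $i>q$ we have $v_i=(\widehat\theta_i-\theta_q)^+$, and if this is positive then $u_i=\theta_q\ge\theta_i$. Since $y-u=e-(u-\theta)$, (2.2) gives

$$0\ge\|y-\widehat\theta\|^2-\|y-u\|^2=\|v\|^2-2\langle e,v\rangle+2\langle u-\theta,v\rangle\ge\|v\|^2-2\langle e,v\rangle .$$

Now $v_i=0$ for $i\le p$. For $p<i\le q$, $v_i=\widehat\theta_i-\theta_i$ is nondecreasing, so it changes sign at most once. For $i>q$, $v_i$ is nonnegative and nonincreasing. Hence $\{p+1,\dots,n\}$ splits into at most three blocks to which (2.3) applies. By the Cauchy–Schwarz inequality,

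$$\|v\|^2\le2\langle e,v\rangle\le2\sqrt3\,W_n\|v\|.$$

Thus $\|v\|^2\le12W_n^2$, and the left-hand side of (3.1) is at most $\|v\|^2$. $\square$

### 3.2. Sums of the errors with monotone weights

**LEMMA 3.2.** *Under the conditions of Theorem* 1.1, *there is a constant $C$ such that, almost surely, $W_n\le C(\log n)^\gamma$ for all large $n$.*

PROOF. *Step* 1. *Sums over blocks.* We condition on the design, so that $e_1,\dots,e_n$ are independent and centered and obey the tail bound. That bound provides $\sigma>0$ with $Ee_i^2\le\sigma^2$ for all $i$. Set

$$\ell=\lceil4\log n\rceil,\qquad\tau=(\ell/c)^{1/\alpha},\qquad e_i'=e_i\mathbf 1\{|e_i|\le\tau\}.$$

Then $P\{e_i'\ne e_i\}\le\mathscr Mn^{-4}$. Since $Ee_i=0$, the Cauchy–Schwarz inequality gives $|Ee_i'|\le\sigma\sqrt{\mathscr M}\,n^{-2}$.

Apply (2.4) with $K=2\tau$ and $t=\ell$ to the variables $e_i'-Ee_i'$ on each of the at most $n^2$ blocks. Outside an event of probability at most $(\mathscr M+2)n^{-2}$, we have $e'=e$ and, for every $k$ and every block $J$ of size $k$,

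$$\Big|\sum_{i\in J}(e_i'-Ee_i')\Big|\le\sigma\sqrt{2k\ell}+2\tau\min(k,\ell).$$

Here the case $k<\ell$ follows from the trivial bound $2\tau k$. For large $n$, the means $Ee_i'$ contribute at most $\sigma\sqrt{k\ell}/2$ to such a sum. By the Borel–Cantelli lemma, almost surely for all large $n$, every block $J$ of size $k$ therefore satisfies

$$\Big|\sum_{i\in J}e_i\Big|\le2\sigma\sqrt{k\ell}+2\tau\min(k,\ell)\le\sum_{j=1}^kw_j,\qquad w_j=2\sigma\sqrt{\ell/j}+2\tau\mathbf 1\{j\le\ell\}.\tag{3.3}$$

*Step* 2. *Summation by parts.* Let $J$ and $v$ be as in (2.3). After changing the sign of $v$ and reversing $J$ if necessary, we may relabel $J$ as $1,\dots,k$ with $v_1\ge\dots\ge v_k\ge0$. Put $v_{k+1}=0$. By (3.3),

$$\Big|\sum_{j=1}^ke_jv_j\Big|=\Big|\sum_{j=1}^k(v_j-v_{j+1})\sum_{i=1}^je_i\Big|\le\sum_{j=1}^k(v_j-v_{j+1})\sum_{i=1}^jw_i=\sum_{j=1}^kw_jv_j.$$

The Cauchy–Schwarz inequality now gives

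$$W_n\le\Big(\sum_{j=1}^nw_j^2\Big)^{1/2}\le2\sigma\sqrt{\ell(1+\log n)}+2\tau\sqrt\ell.\tag{3.4}$$

The two terms on the right are of order $\log n$ and $(\log n)^{1/2+1/\alpha}$, respectively. $\square$

### 3.3. Conclusion of the proof

Take $m_0=0$ without loss of generality. For a constant $A>0$ to be chosen, set

$$\delta=\delta_n=A\big\{(\log n)^{2\gamma}/n\big\}^{1/(2s+1)}.$$

The number of design points in each of the four intervals $\pm(0,\delta)$ and $\pm(2\delta,3\delta)$ is binomial with mean $(g+o(1))n\delta$, and $n\delta/\log n\to\infty$. Apply (2.4) with $K=1$, $V$ equal to this mean and $t=2\log n$. By the Borel–Cantelli lemma, almost surely each of the four intervals contains at least $gn\delta/2$ design points for all large $n$.

By (1.3), $f_0$ is continuous at $0$, so its maximum is $f_0(0)$, and

$$\Delta\equiv\tfrac12\{f_0(\delta)-f_0(2\delta)\}=\tfrac12\{B(2^s-1)+o(1)\}\delta^s.$$

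Suppose that $\widehat m_n\ge3\delta$. Then on $(0,3\delta)$ the function $\widehat f$ is nondecreasing and $f_0$ is nonincreasing. If $\widehat f(\delta)\le\{f_0(\delta)+f_0(2\delta)\}/2$, then $f_0-\widehat f\ge\Delta$ on $(0,\delta)$. Otherwise $\widehat f-f_0\ge\Delta$ on $(2\delta,3\delta)$. In either case Lemmas 3.1 and 3.2 give, for large $n$,

$$12C^2(\log n)^{2\gamma}\ge\frac{gn\delta}{2}\,\Delta^2=\Big\{\frac{gB^2(2^s-1)^2}{8}+o(1)\Big\}A^{2s+1}(\log n)^{2\gamma}.$$

Choose $A$ with $A^{2s+1}>96C^2/\{gB^2(2^s-1)^2\}$. Then this inequality fails for all large $n$. The case $\widehat m_n\le-3\delta$ is symmetric. Hence, almost surely, $|\widehat m_n|<3\delta_n$ for all large $n$, which proves (1.4). $\square$

The following remarks on the conditions are not needed for Theorem 1.1.

REMARK 3.1. Shoung and Zhang (2001, Remark 2.1) noted that the design distribution need not be continuous away from $m_0$. The proof above covers this case if tied design points are ordered by their original indices. The indices $p$ and $q$ supplied by (2.1) never separate tied points. The vector (3.2) is therefore constant on ties, and it still consists of the values of a step function competing in (1.2).

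REMARK 3.2. If the tail condition is replaced by $\sup_iE|\varepsilon_i|^r<\infty$ for some $r>2$, the same proof gives a slower rate. Take $\tau=n^\rho$ in Lemma 3.2, with $1/r<\rho<1/2$. Since $\sum_iP\{|\varepsilon_i|>i^\rho\}<\infty$, almost surely $e'=e$ for all large $n$. Also $|Ee_i'|\le\tau^{1-r}E|e_i|^r=o(n^{-1/2})$ uniformly in $i$. Thus (3.3) and (3.4) remain valid, and $W_n=O(n^\rho\sqrt{\log n})$ almost surely. Subsection 3.3, with $\delta=A(n^{2\rho-1}\log n)^{1/(2s+1)}$, then yields $|\widehat m_n-m_0|=O(n^{-\kappa})$ almost surely for every $\kappa<(1-2/r)/(2s+1)$. We do not claim that this rate is sharp. Some control of large errors is needed: Baraud (2026) shows that one error of variance $n$ can make the unimodal fit inconsistent.
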